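# Instrumented CATE Lasso: Oracle Rates and Confidence Intervals under Implicit Sparsity with an Arbitrary Propensity Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Two linear outcome models are *implicitly sparse* if their coefficient vectors differ in only $s$ of $p$ coordinates, although each may be dense. The conditional average treatment effect (CATE) is then sparse. Kato and Imaizumi (2023) proposed that it can be estimated at the Lasso rate when $p\gg n$ without the propensity score, and left confidence intervals open. Under their assumptions alone, no estimator is uniformly consistent. We prove that their goal becomes attainable once treatment is visibly non-random, for example when one covariate has different means in the two arms. The minimax squared error is then of order $s\log(ep/s)/n$, and root-$n$ confidence intervals exist if $s\log p=o(n^{1/4})$. The propensity score is an arbitrary unknown function and overlap is not required. The covariates must have full support, and their law must either be known or have linear regressions, as every Gaussian law does. We show that none of these three added conditions can be dropped. For Gaussian covariates, independent errors and a dense monotone single-index propensity score, we also determine the minimax rate for the CATE slopes at every small imbalance level $\iota\ge0$. When $p\gtrsim n^2$ it is $s\log(ep/s)/n+1/(\sqrt n+n\iota^4)$.

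## 1 Introduction

A CATE is a difference of two regression functions, and a difference can be much simpler than either of its terms. Kato and Imaizumi (2023) formalized this for linear models with a dense common part and a sparse difference. They aimed to estimate the difference as accurately as in an ordinary sparse regression, without estimating the propensity score. They listed confidence intervals as an open problem.

The obstacle is that a dense baseline cannot be learned when $p\gg n$. A dense direction that drives both treatment and outcome then acts as an unmeasured confounder, even though all its coordinates are recorded. Their analysis misses this term. The proof of their Lemma A.1 replaces the projection of the control coefficients onto the row space of the control design by the coefficients themselves, which requires full column rank. Theorem 6.3 below shows that no other estimator can repair the claim without further assumptions.

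We show that *covariate imbalance*, usually regarded as the difficulty of an observational study, supplies what is missing. The argument has three parts.

1. Any function of the covariates is a valid instrument once its linear projection is removed, because it is then orthogonal to every linear baseline.
2. A nonconstant function with values in $[0,1]$ cannot be close to a ratio of two affine functions. Instruments built from it are therefore nondegenerate in all $p+1$ directions, with a constant that does not depend on $p$.
3. A bounded number of boosting steps produces such a function whose instruments are also strong for the actual treatment. It need not approximate the propensity score.

In summary, we obtain the oracle rate (Theorem 6.1) and root-$n$ confidence intervals (Theorem 6.2) in a model where neither nuisance function can be estimated consistently and $p$ may be exponentially large. Theorem 6.3 shows that each added assumption is needed. Theorem 6.4 describes what happens in the standard single-index model as the imbalance vanishes. The average effect ceases to be estimable, while the effect modifiers remain estimable at a polynomial rate.

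**Organization.** Sections 2 and 3 give the setting and notation. Section 4 states the assumptions and the key lemma. Section 5 defines the estimators and Section 6 states the theorems. Section 7 discusses earlier work. The appendices contain the proofs of the theorems.

## 2 Problem Setting

### 2.1 Potential Outcomes and CATE

Each unit has centered covariates $X\in\mathbb R^p$ with covariance $\Sigma$, a treatment $D\in\{0,1\}$, and potential outcomes $Y^0,Y^1$. The target is $f(x)=\mathbb E[Y^1-Y^0\mid X=x]$.

### 2.2 Observations

We observe $n\le p$ independent copies of $(Y,D,X)$, where $Y=Y^D$. Throughout, $(Y^0,Y^1)$ is independent of $D$ given $X$. The propensity score $\mathbb P(D=1\mid X)$ is unknown.

## 3 Notation

Write $\tilde X=(1,X^\top)^\top$, with coordinates $0,\dots,p$, and $\tilde\Sigma=\mathbb E\tilde X\tilde X^\top$. With $a,b$ ranging over $k$-sparse unit vectors, define
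$$\|z\|_{(k)}=\max_a a^\top z,\qquad \|A\|_{(k)}=\max_{a,b}a^\top Ab,\qquad \|v\|_{[k]}=\|v\|_2+\|v\|_1/\sqrt k .$$
Sorting the coordinates of $v$ by magnitude and cutting them into blocks of size $k$ writes $v$ as a sum of $k$-sparse vectors whose norms total at most $\|v\|_{[k]}$. Hence
$$|v^\top z|\le\|v\|_{[k]}\|z\|_{(k)},\qquad |v^\top Av|\le\|v\|_{[k]}^2\|A\|_{(k)}.\tag{1}$$

Let $r_k=\sqrt{k\log(ep/k)/n}$. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$, the standard normal density is $\varphi$, and $\hat{\mathbb E}$ is an average over one fold of the sample. Population moments of a fitted function hold that function fixed.

The constants $c,C>0$ depend only on the constant $K$ below, and in Theorems 6.1 and 6.2 also on $\iota$. Lower bounds assume that $K$ exceeds, and $\iota$ is below, suitable absolute constants.

## 4 Implicit Sparsity with Imbalanced Covariates

### 4.1 Outcome Models

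**Assumption 4.1 (Implicit sparsity).** For $d=0,1$,
$$Y^d=\tilde X^\top\theta^d+\varepsilon^d,\qquad \mathbb E[\varepsilon^d\mid X]=0 .$$
The difference $\theta=\theta^1-\theta^0=(\tau,\beta^\top)^\top$ satisfies $\|\beta\|_0\le s$, where $s\ge1$. The norms $\|\theta^d\|_2$, $\|\varepsilon^d\|_{\psi_2}$ and $\|X\|_{\psi_2}$ are at most $K$, and $K^{-1}I\preceq\Sigma\preceq KI$.

Thus $f(x)=\tau+\beta^\top x$, and $\tau$ is the average effect.

### 4.2 Treatment and Covariates

**Assumption 4.2 (Imbalance).** $\|\mathbb E[DX]\|_{(s)}\ge\iota$.

This holds if a single covariate has $|\operatorname{Cov}(D,X_j)|\ge\iota$. We need not know which one.

**Assumption 4.3 (Full support).** For all orthonormal $a,b\in\mathbb R^p$, the pair $(a^\top X,b^\top X)$ has a density lying between $K^{-1}e^{-K\|z\|_2^2}$ and $K$ at each $z\in\mathbb R^2$.

**Assumption 4.4 (Design).** Either (a) the law of $X$ is known, or (b) $\mathbb E[X\mid X_S]$ is linear in $X_S$ for every set $S$ of coordinates.

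For suitable $K$, Assumption 4.3 holds for any sub-Gaussian vector to which independent isotropic Gaussian noise of fixed variance has been added. It holds together with Assumption 4.4(b) for:

- Gaussian laws with unknown dense covariance;
- their scale mixtures, with scale bounded above and below;
- independent sub-Gaussian coordinates that each contain a Gaussian component of fixed variance.

Let $\mathcal P(s,\iota)$ be the class of laws satisfying Assumptions 4.1–4.4.

### 4.3 Instruments from a Bounded Function

For any function $\pi=\pi(X)$ with values in $[0,1]$, define
$$\Gamma_\pi=\mathbb E[\pi\tilde X\tilde X^\top]\tilde\Sigma^{-1},\qquad \Psi_\pi=\pi\tilde X-\Gamma_\pi\tilde X .$$
Then $\|\Gamma_\pi\|_{\rm op}\le K^2$ and $\mathbb E[\Psi_\pi\tilde X^\top]=0$. The residual $R=Y-D\tilde X^\top\theta$ equals $\tilde X^\top\theta^0+\varepsilon^D$, so
$$\mathbb E[\Psi_\pi R]=0.\tag{2}$$
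The instruments $\Psi_\pi$ are therefore valid for every $\pi$. They are also nondegenerate unless $\pi$ is nearly constant.

**Lemma 4.5 (Dimension-free nondegeneracy).** Under Assumptions 4.1 and 4.3, for each $\sigma>0$ there is $\gamma=\gamma(K,\sigma)>0$ such that $\operatorname{Var}\pi\ge\sigma^2$ implies $\mathbb E[\Psi_\pi\Psi_\pi^\top]\succeq\gamma I$.

*Proof.* Suppose not. Then there is a sequence of dimensions, laws, functions $\pi_j$ and unit vectors $v_j$ with $\operatorname{Var}\pi_j\ge\sigma^2$ and $\mathbb E(\pi_jf_j-\ell_j)^2\to0$. Here $f_j=v_j^\top\tilde X$ and $\ell_j=v_j^\top\Gamma_{\pi_j}\tilde X$.

Both $f_j$ and $\ell_j$ are affine functions, with bounded coefficients, of one two-dimensional orthonormal projection of $X$. Along a subsequence they converge to affine functions $f_\infty\ne0$ and $\ell_\infty$ on $\mathbb R^2$.

Since $0\le\pi_j\le1$, we have $\mathbb E(|\ell_j|-|f_j|)_+^2\to0$. The lower density bound and Fatou's lemma give $|\ell_\infty|\le|f_\infty|$ everywhere. If $f_\infty$ is constant, so is $\ell_\infty$. Otherwise $\ell_\infty$ vanishes on the line where $f_\infty$ does. In both cases $\ell_\infty=tf_\infty$ for a number $t$, and hence $\mathbb E[(\pi_j-t)^2f_j^2]\to0$.

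The upper density bound and tightness give $\lim_{\zeta\downarrow0}\limsup_j\mathbb P(|f_j|\le\zeta)=0$. Thus $\pi_j-t\to0$ in probability, contradicting $\operatorname{Var}\pi_j\ge\sigma^2$. ∎

## 5 Lasso Estimators for the CATE

### 5.1 Estimation Strategy

To solve (2) for $\theta$, we must invert on nearly sparse vectors the matrix
$$M=\mathbb E[\Psi_\pi D\tilde X^\top]=\mathbb E[\Psi_\pi\Psi_\pi^\top]+\mathbb E[(D-\pi)\Psi_\pi\tilde X^\top].\tag{3}$$
Lemma 4.5 controls the first term. If the second is large in a sparse direction, it exhibits a function correlated with $D-\pi$. Adding a multiple of that function to $\pi$ lowers $\mathbb E(D-\pi)^2$ by a fixed amount, so this can happen only a bounded number of times.

### 5.2 The Instrumented CATE Lasso

Take $\gamma$ from Lemma 4.5 with $\sigma^2=\iota^2/(4K)$, and put $\eta=\min\{\iota/6,\gamma/300\}$. Fix an integer $k\ge s+1$. With $L=L(K)$ as in step (II), let $t_{\max}=\lfloor L/(4\eta^2)\rfloor+1$. Split the sample into $2t_{\max}+2$ equal folds. Each computation below uses a new fold.

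**(I) Projection.** Given $\pi$, we form $\hat\Psi=\pi\tilde X-\hat\Gamma\tilde X$. In case (a) of Assumption 4.4, set $\hat\Gamma=\Gamma_\pi$.

In case (b), $\pi$ will depend only on the coordinates in a set $S\ni0$. Let $\hat\Gamma$ minimize
$$\big\|\hat{\mathbb E}[(\pi\tilde X-\Gamma\tilde X)\tilde X^\top]\big\|_{(|S|+k)}$$
over matrices with $\|\Gamma\|_{\rm op}\le K^2$ whose $j$th row is supported in $S\cup\{j\}$ for each $j$.

**(II) Boosting.** Start from $\pi\equiv1/2$. Let $\mathcal A$ be the set of matrices $ab^\top$ with $a\in\mathbb R^{p+2}$ and $b\in\mathbb R^{p+1}$ both $k$-sparse unit vectors. Repeat the following for at most $t_{\max}$ rounds.

- Compute $\hat\Psi$ by (I), and put $\phi_A=(1,\hat\Psi^\top)A\tilde X$.
- Choose $A\in\mathcal A$ to maximize $\hat{\mathbb E}[(D-\pi)\phi_A]$.
- Stop if the maximum is at most $2\eta$ or this is the last round. Otherwise replace $\pi$ by $\pi+(\eta/L)\phi_A$, clipped to $[0,1]$.

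Here $L$ bounds $\mathbb E\phi_A^2$ over all $A$ of nuclear norm at most one. It depends only on $K$, because $\hat\Psi$ and $\tilde X$ have bounded sub-Gaussian norms. In case (a), the *relaxed* version enlarges $\mathcal A$ to the convex set of matrices with nuclear norm at most one and $\sum_{j,l}|A_{jl}|\le k$.

**(III) Lasso.** With $k=s+1$, let
$$\hat\theta\in\operatorname*{arg\,min}_{\|t\|_2\le2K}\Big\{\frac{\|t\|_1}{\sqrt k}+\frac{40}{\gamma}\big\|\hat{\mathbb E}[\hat\Psi(Y-D\tilde X^\top t)]\big\|_{(k)}\Big\}.$$

**(IV) Debiasing.** For inference on $w^\top\theta$, compute $\hat\theta$ from half of the sample. On the other half, run (I) and (II) with $k=\lceil n^{1/4}s\log p\rceil$, and form $\hat M=\hat{\mathbb E}[\hat\Psi D\tilde X^\top]$. Let $\hat\omega$ minimize $\|w-\hat M^\top\omega\|_{(s+1)}$ over $k$-sparse vectors with $\|\omega\|_2\le2K/\gamma$.

On the last fold, of size $n'$, put $\hat R=Y-D\tilde X^\top\hat\theta$ and define scores $\xi_i$ as follows.

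- In case (a), $\xi_i=\hat\omega^\top\Psi_\pi(X_i)\hat R_i$.
- In case (b), regress $\pi\,\hat\omega^\top\tilde X$ and $\hat R$ by least squares on $\tilde X_J$, where $J=S\cup\operatorname{supp}\hat\omega$. Let $\xi_i$ be the product of the two residuals.

The estimate is $\hat\theta_w=w^\top\hat\theta+\hat{\mathbb E}\xi$. Let $\hat\sigma^2$ be the sample variance of the $\xi_i$.

### 5.3 The Cumulant CATE Lasso

Our second estimator is for the single-index model and needs no imbalance. For $\iota\ge0$, let $\mathcal P_{\rm ind}(s,\iota)$ consist of the laws satisfying Assumptions 4.1 and 4.2 in which:

- $X$ is Gaussian and each $\varepsilon^d$ is independent of $X$;
- $\mathbb P(D=1\mid X)=g(u^\top X)$, with $u$ arbitrary and $g$ nondecreasing;
- $K^{-1}\le\mathbb P(D=1)\le1-K^{-1}$.

All of $\Sigma$, $u$, $g$ and the error laws are unknown. A subscript $d$ on a covariance or cumulant means conditioning on $D=d$. We estimate these by plugging in sample moments, with the arm frequencies truncated below at $1/K$.

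**(I) Direction.** On half of the sample, estimate the three vectors $\mathbb E[DX]$, $\operatorname{Cum}_0(X,Y,Y)$ and $\operatorname{Cum}_1(X,Y,Y)$. Let $\hat z$ be the estimate with the largest $(s)$-norm. Choose an $s$-sparse unit vector $h$ with $h^\top\hat z=\|\hat z\|_{(s)}$, and put $V=h^\top X$.

**(II) Size of the bias.** Let $C^d_{jl}$ be the joint cumulant, in arm $d$, of $j$ copies of $V$ and $l$ copies of $Y$. On the other half, estimate $N=\operatorname{Var}_1V-\operatorname{Var}_0V$ and
$$x_d=(C^d_{30},C^d_{21},C^d_{40},C^d_{22}),\qquad y_d=(C^d_{21},C^d_{12},C^d_{31},C^d_{13}).$$
Let $\hat d$ maximize $\|\hat x_d\|_2$, and set
$$\hat B=\frac{\hat N\,\hat x_{\hat d}^\top\hat y_{\hat d}}{\|\hat x_{\hat d}\|_2^2+1/n},\qquad \hat b=\hat B\,\frac{\hat z}{\|\hat z\|_{(s)}}.$$

**(III) Lasso.** On the same half, estimate $\Sigma_d=\operatorname{Cov}_d(X)$ and $\Delta_{XY}=\operatorname{Cov}_1(X,Y)-\operatorname{Cov}_0(X,Y)$. For a large constant $\Lambda=\Lambda(K)$, let
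$$\hat\beta\in\operatorname*{arg\,min}_{\|t\|_2\le2K}\Big\{\frac{\|t\|_1}{\sqrt s}+\Lambda\big\|\hat\Sigma_{1-\hat d}\,t+\hat b-\hat\Delta_{XY}\big\|_{(s)}\Big\}.$$
This estimator runs in polynomial time and does not use $\iota$.

## 6 Theoretical Results

The first theorem gives the rate that would be available if both potential outcomes were observed.

**Theorem 6.1 (Oracle rate).** Fix $\iota>0$. If $r_s\le c$, the instrumented CATE Lasso satisfies
$$\sup_{\mathcal P(s,\iota)}\mathbb E\Big[\|\hat\theta-\theta\|_2^2+\frac{\|\hat\theta-\theta\|_1^2}{s}\Big]\le C\,\frac{s\log(ep/s)}{n}.$$
No estimator has worst-case squared $\ell_2$ risk of smaller order, even when $X\sim N(0,I)$. In case (a), if $s^2\log p\le cn$, the relaxed version obeys the same bound. Apart from evaluating expectations under the known law, it only solves a bounded number of convex programs of polynomial size.

**Remark.** In case (a), any weak predictor of treatment can replace Assumption 4.2. Suppose boosting starts from a function $\pi_0$ with $\mathbb E(D-\pi_0)^2\le\operatorname{Var}D-\iota$. In the proof the loss only decreases, so the final $\pi$ has $\operatorname{Cov}(D,\pi)\ge\iota/2$ and $\operatorname{Var}\pi\ge\iota^2$. A lower bound on $\operatorname{Var}\pi$ is the only use made of Assumption 4.2.

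The next theorem covers the average effect, every slope, and $f(x)$ for $\|x\|_2$ bounded. It assumes neither a sparse precision matrix nor a minimum signal strength.

**Theorem 6.2 (Confidence intervals).** Fix $\iota>0$ and suppose $s\log p=o(n^{1/4})$. Consider any sequence of laws in $\mathcal P(s,\iota)$ with $\operatorname{Var}(\varepsilon^d\mid X)\ge1/K$, and loadings with $\|w\|_2\le K$ and $\|w\|_\infty\ge1$. Then
$$\sqrt{n'}\,(\hat\theta_w-w^\top\theta)/\hat\sigma\ \Rightarrow\ N(0,1),$$
where $n'\asymp n$ and $\hat\sigma=O_P(1)$.

Each of the three assumptions added to implicit sparsity is needed.

**Theorem 6.3 (Necessity).** Let $p\ge Cn^2$. If any one of Assumptions 4.2, 4.3 and 4.4 is deleted from the definition of $\mathcal P(1,\iota)$, then over the resulting class
$$\inf_{\hat\tau}\sup\mathbb P(|\hat\tau-\tau|\ge c)\ge1/4 .$$
The same bound holds over $\mathcal P_{\rm ind}(1,0)$.

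The example without imbalance has standard Gaussian covariates and an intercept, strict overlap, independent sub-Gaussian errors and a constant CATE. It therefore contradicts the consistency asserted in Theorem 6.5 of Kato and Imaizumi (2023).

Finally, in the single-index model the slopes survive the loss of imbalance.

**Theorem 6.4 (Exact rate in the single-index model).** If $r_s\le c$ and $p\ge Cn^2$, then uniformly over $0\le\iota\le c$,
$$\inf_{\hat\beta}\sup_{\mathcal P_{\rm ind}(s,\iota)}\mathbb E\|\hat\beta-\beta\|_2^2\ \asymp\ \frac{s\log(ep/s)}{n}+\frac1{\sqrt n+n\iota^4}.$$
The cumulant CATE Lasso attains the upper bound, for all $p\ge n$ and $\iota\ge0$. The lower bound holds with $\Sigma=I$, standard normal errors and a propensity score in $[1/4,1/2]$.

At $\iota=0$, the slopes thus have the oracle rate exactly when $s\log(ep/s)\gtrsim\sqrt n$, although the average effect cannot be estimated consistently.

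## 7 Related Work

### 7.1 Sparse Differences of Dense Regressions

Gao and Wang (2022) test for a sparse difference after projecting out the common part, which requires $p$ to be smaller than the total sample size. Cho, Kley and Li (2024) estimate a sparse difference when $p\gg n$, for two samples with the same covariance. Tian et al. (2014) use known randomization. Orthogonal learners (Nie and Wager, 2021; Kennedy, 2023) need small nuisance estimation errors. Wang and Shah (2020) allow complex outcome regressions but assume a sparse logistic propensity score. Theorems 6.1 and 6.2 allow both nuisances to be unlearnable and the arms to have different covariances.

### 7.2 Inference with Dense Nuisances

Celentano and Wainwright (2023) and Chen, Liu and Mukherjee (2024) study scalar causal and missing-data targets when $p\asymp n$, with generalized linear propensity scores and mainly with known covariance. Verzelen and Gassiat (2018) and Kong and Valiant (2018) establish dimension barriers for related quadratic functionals. Hiding a signal in a random direction, as we do in Appendix D, is a standard device in that literature.

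Lu (2026) shows that a coefficient of a dense Gaussian regression with unknown covariance cannot be estimated at the root-$n$ rate once $p/n$ stays above one. Our problem escapes this barrier because the treatment is bounded while the covariates have full support.

### 7.3 Sources of the Methods

Identification through a nonlinear treatment equation goes back at least to Heckman (1979); see also Gao and Wang (2023). The closest work is Guo, Zheng and Bühlmann (2022). They use the constant-effect version of (2) with a possibly inconsistent machine-learned first stage, and they assume, or check, that the resulting instrument is strong. What is new here is a proof that imbalance alone yields strong instruments. This holds for every propensity score and in all sparse directions at once, with $p\gg n$.

Step (II) of Section 5.2 uses the boosting argument of Trevisan, Tulsiani and Vadhan (2009) and of multicalibration (Hébert-Johnson et al., 2018). Steps (III) and (IV) follow the pattern of regularized GMM (Belloni et al., 2018) and the debiased Lasso (van de Geer et al., 2014). Estimating a ratio of loadings from higher cumulants is due to Geary (1942). Slow rates caused by singular information in parametric selection models appear in Rotnitzky et al. (2000).

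## 8 Conclusion

Implicit sparsity alone does not make the CATE estimable. Together with covariate imbalance and a regular design, it gives the oracle rate and root-$n$ inference with no model for treatment.

The results have limits. They rely on linearity of the baseline, and the constant $\gamma$ comes from a compactness argument and is not explicit. The estimator for case (b) and the debiasing step use exhaustive search. We have not determined the largest sparsity that permits root-$n$ inference, nor the efficient variance.

## A Preliminary Results

**Lemma A.1 (Concentration).** Let $U,U'$ have dimension at most $p+2$ and sub-Gaussian norm at most $C$. Suppose the fold has size at least $cn$, $k'\le Ck$ and $r_k\le1$. Then
$$\mathbb P\big(\|(\hat{\mathbb E}-\mathbb E)UU'^\top\|_{(k')}>Cr_k+t\big)\le2e^{-cn\min(t,t^2)}.$$
The same bound holds for the probability that a given entry exceeds $t$ in absolute value.

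*Proof.* For unit $a,b$, the variable $(a^\top U)(b^\top U')$ is subexponential, so Bernstein's inequality applies. Take a union bound over $1/4$-nets of the unit spheres on all pairs of supports. There are at most $e^{Ck\log(ep/k)}$ pairs of net points. ∎

**Lemma A.2 (Basic inequality).** Suppose $v^\top Av\ge(20/\Lambda)\|v\|_2^2$ whenever $\|v\|_1\le4\sqrt k\|v\|_2$. Let $\hat t$ minimize $\|t\|_1/\sqrt k+\Lambda\|At-y\|_{(k)}$ over a set containing a $k$-sparse vector $t_0$. Then
$$\|\hat t-t_0\|_{[k]}\le5\Lambda\|At_0-y\|_{(k)}.$$

*Proof.* Put $v=\hat t-t_0$ and $r=\|At_0-y\|_{(k)}$. Sparsity gives $\|\hat t\|_1\ge\|t_0\|_1+\|v\|_1-2\sqrt k\|v\|_2$. Optimality therefore gives
$$\|v\|_1/\sqrt k+\Lambda\|Av\|_{(k)}\le2\|v\|_2+2\Lambda r .$$
The left side is at least $4\|v\|_2$. Outside the cone this follows from the first term. Inside it, (1) gives $v^\top Av\le5\|v\|_2\|Av\|_{(k)}$, so it follows from the second. Hence $\|v\|_2\le\Lambda r$ and $\|v\|_1/\sqrt k\le4\Lambda r$. ∎

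## B Proof of Theorem 6.1

The first two steps hold for any $k\ge s+1$ with $r_k$ sufficiently small. Each use of Lemma A.1 is conditional on the earlier folds.

**Projection error.** Let $\Delta=\max_a\|(\hat\Gamma-\Gamma_\pi)^\top a\|_2$ over $k$-sparse unit vectors $a$. In case (a), $\Delta=0$.

In case (b), each round adds at most $2k$ coordinates to $S$, so $k'=|S|+k\le Ck$. The population residual of $\pi\tilde X_j$ on $\tilde X_{S\cup\{j\}}$ is a function of those coordinates. By Assumption 4.4(b), it is orthogonal to all of $\tilde X$. Thus row $j$ of $\Gamma_\pi$ is supported in $S\cup\{j\}$, and $\Gamma_\pi$ is feasible in step (I).

Write $\hat\Sigma=\hat{\mathbb E}\tilde X\tilde X^\top$ and $Z=\|\hat{\mathbb E}[\Psi_\pi\tilde X^\top]\|_{(k')}$. Optimality gives $\|(\hat\Gamma-\Gamma_\pi)\hat\Sigma\|_{(k')}\le2Z$. The vector $z=(\hat\Gamma-\Gamma_\pi)^\top a$ is $k'$-sparse, so $z^\top\hat\Sigma z\le2Z\|z\|_2$.

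Consequently $\Delta\le4KZ$ when $\|\hat\Sigma-\tilde\Sigma\|_{(k')}\le1/(2K)$, and always $\Delta\le2K^2$. By Lemma A.1, in every round
$$\mathbb E\Delta^2\le Cr_k^2,\qquad \mathbb P(K\Delta>\eta)\le C/n.\tag{4}$$
The number of rounds is bounded, so (4) also holds for the maximum over rounds.

**Boosting.** With probability at least $1-C/n$, every round has $K\Delta\le\eta$ and
$$\sup_{A\in\mathcal A}\big|(\hat{\mathbb E}-\mathbb E)[(D-\pi)\phi_A]\big|\le\eta .$$
This follows from Lemma A.1. In the relaxed version the supremum is at most $k$ times the largest entrywise deviation. Its failure probability is then at most $2(p+2)^2e^{-cn/k^2}$, which is at most $C/n$ when $k^2\log p\le cn$.

Work on this event. If the maximum in a round exceeds $2\eta$, then $\mathbb E[(D-\pi)\phi_A]\ge\eta$. Clipping can only move a value closer to $D$. The update therefore lowers $\mathbb E(D-\pi)^2$ by at least $2\eta^2/L-\eta^2/L=\eta^2/L$.

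The loss starts at $1/4<t_{\max}\eta^2/L$, so the maximum cannot exceed $2\eta$ in all $t_{\max}$ rounds. The procedure thus stops with a maximum of at most $2\eta$, and
$$\|\mathbb E[(D-\pi)X]\|_{(k)}\le3\eta,\qquad \|\mathbb E[(D-\pi)\Psi_\pi\tilde X^\top]\|_{(k)}\le3\eta+K\Delta\le4\eta .$$
The first bound and Assumption 4.2 give $\|\mathbb E[\pi X]\|_2\ge\iota/2$, so $\operatorname{Var}\pi\ge\iota^2/(4K)$. Lemma 4.5, (1) and (3) now yield
$$v^\top Mv\ge\gamma\|v\|_2^2-4\eta\|v\|_{[k]}^2\qquad\text{for all }v.\tag{5}$$

**Lasso step.** Let $k=s+1$ and $\hat M=\hat{\mathbb E}[\hat\Psi D\tilde X^\top]$. By (4) and Lemma A.1, $\|\hat M-M\|_{(k)}\le2\eta$ with probability at least $1-C/n$. On the cone of Lemma A.2, we then have
$$v^\top\hat Mv\ge(\gamma-150\eta)\|v\|_2^2\ge\tfrac\gamma2\|v\|_2^2 .$$
That lemma and (2) give
$$\|\hat\theta-\theta\|_{[k]}\le C\|\hat{\mathbb E}[\hat\Psi R]\|_{(k)}\le C\|(\hat{\mathbb E}-\mathbb E)[\hat\Psi R]\|_{(k)}+C\Delta .$$
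The right side has second moment at most $Cr_s^2$.

On the exceptional event, $\|\hat\theta-\theta\|_2\le4K$. The displayed inequality in the proof of Lemma A.2 still holds there, and gives $\|\hat\theta-\theta\|_{[k]}\le C+C\|\hat{\mathbb E}[\hat\Psi R]\|_{(k)}$. This event contributes at most $C/n+Cr_s^2$ to the risk.

**Lower bound.** Let $g_\star(t)=\frac14+\frac14\mathbf 1\{t\ge0\}$. Take $X\sim N(0,I)$, propensity score $g_\star(X_1)$, standard normal errors and $\theta^0=0$. These laws belong to both $\mathcal P(s,\iota)$ and $\mathcal P_{\rm ind}(s,\iota)$. Revealing every $Y_i^1$ turns the problem into Gaussian sparse regression. Its minimax squared error over $s$-sparse vectors in the unit ball is at least $c\min(1,r_s^2)$, by the Fano argument of Raskutti, Wainwright and Yu (2011). ∎

## C Proof of Theorem 6.2

Here $k=o(\sqrt n)$ and $r_k\to0$. By Appendix B, (5) holds with probability tending to one, and $\|\hat M-M\|_{(k)}=O_P(r_k)$.

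**A sparse approximate inverse.** Let $\lambda=C_1/\sqrt k$ for a large constant $C_1$, and let $\mathcal C=\{\omega:\|\omega\|_1\le\lambda k/(16\eta)\}$. By Brouwer's theorem, the continuous map
$$\omega\mapsto\operatorname*{arg\,min}_{z\in\mathcal C}\Big\{\tfrac12\|z-\omega-w+M^\top\omega\|_2^2+\lambda\|z\|_1\Big\}$$
has a fixed point $\omega\in\mathcal C$. Its first-order condition, tested against $z=0$, gives $\omega^\top M\omega+\lambda\|\omega\|_1\le w^\top\omega$.

By (5), $\omega^\top M\omega\ge\frac\gamma2\|\omega\|_2^2-8\eta\|\omega\|_1^2/k$. Since $\omega\in\mathcal C$, it follows that
$$\tfrac\gamma2\|\omega\|_2^2+\tfrac\lambda2\|\omega\|_1\le K\|\omega\|_2 .$$
Thus $\|\omega\|_2\le2K/\gamma$ and $\|\omega\|_1\le4K^2/(\gamma\lambda)$. For large $C_1$, the point $\omega$ is interior to $\mathcal C$.

Therefore $w-M^\top\omega\in\lambda\,\partial\|\omega\|_1$. Its entries are at most $\lambda$ in absolute value, with equality on the support of $\omega$. Because $\|M\|_{\rm op}\le C$, we get $\lambda^2\|\omega\|_0\le\|w-M^\top\omega\|_2^2\le C$, with $C$ free of $C_1$. So $\omega$ is $k$-sparse for large $C_1$. Comparing $\hat\omega$ with $\omega$ gives
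$$\|w-M^\top\hat\omega\|_{(s+1)}=O_P\big(\sqrt{s/k}+r_k\big).\tag{6}$$

**Linearization.** Condition on all folds except the last, and put $\phi=\hat\omega^\top\Psi_\pi$. In case (a), let $R^\circ=\hat R$. In case (b), let $R^\circ$ be the population residual of $\hat R$ on $\tilde X_J$. In that case $\phi$ is the population residual of $\pi\,\hat\omega^\top\tilde X$ on $\tilde X_J$. Both $\phi$ and $R^\circ$ have bounded sub-Gaussian norms.

In case (b), $|J|\le Ck$, and the vectors $\hat{\mathbb E}[\phi\tilde X_J]$ and $\hat{\mathbb E}[R^\circ\tilde X_J]$ have norm $O_P(\sqrt{k/n})$. The inverse of $\hat\Sigma_J=\hat{\mathbb E}\tilde X_J\tilde X_J^\top$ is bounded in probability. Hence
$$\hat{\mathbb E}\xi=\hat{\mathbb E}[\phi R^\circ]-\hat{\mathbb E}[\phi\tilde X_J]^\top\hat\Sigma_J^{-1}\hat{\mathbb E}[R^\circ\tilde X_J]=\hat{\mathbb E}[\phi R^\circ]+o_P(n^{-1/2}).$$
Also $\max_i\|\tilde X_{i,J}\|_2=O_P(\sqrt k)$, so sample and population residuals differ by $O_P(k/\sqrt n)=o_P(1)$ uniformly in $i$. In both cases, then, $\hat\sigma^2=\operatorname{Var}(\phi R^\circ)+o_P(1)$.

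By (2), $\mathbb E[\phi R^\circ]=-\hat\omega^\top M(\hat\theta-\theta)$. Therefore
$$\hat\theta_w-w^\top\theta=(\hat{\mathbb E}-\mathbb E)[\phi R^\circ]+(w-M^\top\hat\omega)^\top(\hat\theta-\theta)+o_P(n^{-1/2}).$$
By (1), (6) and Theorem 6.1, the middle term is $O_P(r_s(\sqrt{s/k}+r_k))$. It is $o_P(n^{-1/2})$ because
$$nr_s^2(s/k+r_k^2)\le C\big(s^2\log p/k+ks\log^2p/n\big)\to0 .$$

**Normality.** We have $\operatorname{Var}(\phi R^\circ)\ge\mathbb E[\phi^2\operatorname{Var}(Y\mid X,D)]\ge\mathbb E\phi^2/K$. Cauchy–Schwarz and (6) give $(K\,\mathbb E\phi^2)^{1/2}\ge\|M^\top\hat\omega\|_\infty\ge1-o_P(1)$. The variance is thus bounded below with probability tending to one, and the third moment is bounded. The Berry–Esseen theorem, applied conditionally, completes the proof. ∎

## D Proof of Theorem 6.3

Take a law of scalar variables $(V,H,D,Y^0,Y^1)$ with $\mathbb EH^2\le C$. For a unit vector $u\in\mathbb R^{p-1}$ and an independent $Z\sim N(0,I_{p-1})$, set
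$$X=\big(V,\ Hu+(I-uu^\top)Z\big).$$
Then $H$ is a linear function of $X$. The next lemma shows that it is nevertheless effectively unobserved.

**Lemma D.1 (Hidden direction).** Draw one $u$ uniformly from the sphere, and then draw $n$ observations. If $p\ge Cn$, the law of the sample is within total variation distance $Cn/\sqrt p$ of $\mathcal L\otimes\operatorname{Law}(V,D,Y)^{\otimes n}$. Here $\mathcal L$ is a law for the last $p-1$ covariate columns that depends only on $(n,p)$.

*Proof.* Condition on all $(V_i,H_i,D_i,Y_i)$, and let $\mathbf H=(H_i)_{i\le n}$. The matrix of the last $p-1$ columns is invariant in law under right rotations. It is therefore generated from its $n\times n$ Gram matrix by a fixed Markov kernel. The Gram matrix is $W+\mathbf H\mathbf H^\top$, where $W$ is standard Wishart with $p-2$ degrees of freedom.

Rotate $\mathbf H$ onto the last coordinate axis. Adding $\mathbf H\mathbf H^\top$ then only shifts the last Schur complement of $W$, by $\|\mathbf H\|_2^2$. By Bartlett's decomposition, this complement is $\chi^2_{p-n-1}$ and is independent of the first $n-1$ rows. Its density is unimodal and at most $C/\sqrt p$. The shift therefore costs at most $C\|\mathbf H\|_2^2/\sqrt p$ in total variation. Now average over $\mathbf H$. ∎

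We use three laws of $(V,H,D)$, with $g_\star$ as in Appendix B.

1. *No imbalance.* $V$ and $H$ are independent standard normal, and $\mathbb P(D=1\mid V,H)=g_\star(H)$.
2. *No full support.* $V$ is a random sign, $H$ is independent standard normal, and $\mathbb P(D=1\mid V,H)=g_\star(V+H)$.
3. *No design condition.* $V$ is standard normal, $\mathbb P(D=1\mid V)=g_\star(V)$, and $H$ is $D-\mathbb ED$ plus independent standard normal noise.

In cases 1 and 2, $X$ has independent coordinates and a law free of $u$, so both parts of Assumption 4.4 hold. In cases 2 and 3, $\mathbb E[DV]\ge c$. Assumption 4.3 holds in case 1. It also holds in case 3, where the density of $X$ is within constant factors of a sum of two standard Gaussian densities with bounded means.

In each case, $m_d(V)=\mathbb E[H\mid V,D=d]$ is affine in $V$, and $m_1-m_0\ge c$. Let $\zeta^0,\zeta^1$ be independent standard normal errors, and compare two outcome models.

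- In the first, $Y^d=H+\zeta^d$, so $\tau=0$.
- In the second, $Y^d$ is drawn from the conditional law of $H+\zeta^d$ given $(V,D=d)$, independently of everything else given $V$. Then $\mathbb E[Y^d\mid X]=m_d(V)$, so $\tau\ge c$.

Both satisfy Assumption 4.1 with $s=1$, and they give the same law of $(V,D,Y)$. In case 1, both lie in $\mathcal P_{\rm ind}(1,0)$. By Lemma D.1, the two mixtures over $u$ are within total variation distance $1/2$ when $p\ge Cn^2$. Le Cam's two-point argument finishes the proof. ∎

## E Proof of Theorem 6.4

### E.1 Upper Bound

Normalize $T=u^\top X$ to be standard normal, and put $m=\Sigma u$. Then $X-mT$ is Gaussian and independent of $(T,D)$. Let $\beta^d$ be the slope part of $\theta^d$, and let $\kappa_{j,d}$ be the $j$th cumulant of $T$ in arm $d$. Define
$$\rho_d=m^\top\beta^d,\quad \mu=\kappa_{1,1}-\kappa_{1,0}\ge0,\quad \nu=\kappa_{2,1}-\kappa_{2,0},\quad \lambda=\max(\mu,|\nu|^{1/2}).$$
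The law of $X$ in either arm has density at most $K$ relative to its marginal law. Hence these quantities are bounded, and $\Sigma_d\succeq cI$. Since $\Sigma_1-\Sigma_0=\nu mm^\top$, for either $d$ we have
$$\Delta_{XY}=\Sigma_{1-d}\,\beta+b_d,\qquad b_d=\nu\rho_d\,m.\tag{7}$$

**Lemma E.1 (Selection forces non-Gaussianity).**

(i) Some arm $d^*$ satisfies $\lambda|\kappa_{3,d^*}|+|\kappa_{4,d^*}|\ge c\lambda^4$.

(ii) Both arms satisfy $\nu^2\le C\mu(\mu+|\kappa_{3,d}|)$.

*Proof.* (i) Let $\bar e=\mathbb P(D=1)$, $w=\bar e(1-\bar e)$ and $\bar\kappa_j=\bar e\kappa_{j,1}+(1-\bar e)\kappa_{j,0}$. The cumulant generating functions $\mathcal K_d$ of $T$ in the two arms satisfy
$$t^2/2=\mathcal K_0(t)+\log\big(1-\bar e+\bar e\exp\{\mathcal K_1(t)-\mathcal K_0(t)\}\big).$$
Third and fourth derivatives at zero give
$$\bar\kappa_3+wP_3=0,\qquad \bar\kappa_4+4w\mu(\kappa_{3,1}-\kappa_{3,0})+wP_4=0,$$
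where
$$P_3=3\mu\nu+(1-2\bar e)\mu^3,\qquad P_4=3\nu^2+6(1-2\bar e)\mu^2\nu+(1-6w)\mu^4 .$$
If $\mu=0$, then $P_4=3\nu^2$. If $\mu\ne0$ and $P_3=0$, then $P_4=-\frac23(1-w)\mu^4$. So $P_3$ and $P_4$ vanish together only at $\mu=\nu=0$.

By scaling and compactness, $\lambda|P_3|+|P_4|\ge c\lambda^4$. The two identities bound the left side by $C\max_d(\lambda|\kappa_{3,d}|+|\kappa_{4,d}|)$.

(ii) Let $q_j=\mathbb E[g(T)\mathrm{He}_j(T)]$, where $\mathrm{He}_j$ is the $j$th Hermite polynomial. Integration by parts gives $q_j=\int\mathrm{He}_{j-1}\varphi\,dg$. Since $dg\ge0$, Cauchy–Schwarz gives $q_2^2\le q_1(q_1+q_3)$.

Now $q_1=w\mu$ and $\nu=q_2/w+O(\mu)$. Also $\kappa_{3,1}=q_3/\bar e+O(\mu)$ and $\kappa_{3,0}=-q_3/(1-\bar e)+O(\mu)$. These relations give (ii). ∎

**Sampling errors.** Put $\delta=n^{-1/2}$. Let $Q\ge1$ be the smallest number such that $\hat x_d$, $\hat y_d$ and $\hat N$ all have error at most $Q\delta$. These estimates are polynomials in sample moments and truncated inverse frequencies. So each moment of $Q$ is bounded, conditionally on the first half.

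Let $\mathcal E$ be the largest $(s)$-norm error of the three vectors in step (I). We claim that $\mathbb E\mathcal E^2\le Cr_s^2$. Each estimate is a linear combination of the vectors $\hat{\mathbb E}[\mathbf 1\{D=d\}Y^jX]$, $j\le2$, with coefficients whose errors are $O(\delta)$ in every $L^q$.

Split $X$ into its regression on $(T,X^\top\beta^d)$ and a Gaussian remainder. The first part has dimension at most two and contributes $O(\delta)$. The remainder is independent of $(T,X^\top\beta^d,D,Y^d)$. Given these variables, its contribution is centered Gaussian with covariance at most $Cn^{-1}\hat{\mathbb E}[\mathbf 1\{D=d\}Y^{2j}]\,I$. Its $(s)$-norm is therefore $O(r_s)$ in every $L^q$, and Hölder's inequality proves the claim.

**Direction of the bias.** Let $a=h^\top m$ and $B_d=\nu a\rho_d$. The three vectors of step (I) are $w\mu m$ and $\kappa_{3,d}\rho_d^2m$ for $d=0,1$. Lemma E.1(ii) gives $|\nu\rho_d|\le C(\mu+|\kappa_{3,d}|\rho_d^2)$. Hence
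$$\|b_d\|_{(s)}\le C(\|\hat z\|_{(s)}+\mathcal E).\tag{8}$$

Write $\hat z=tm+e$ with $\|e\|_{(s)}\le\mathcal E$. Then $a\hat z-\|\hat z\|_{(s)}m=ae-(h^\top e)m$, and $|a|\le\|m\|_{(s)}$. With $B=B_{\hat d}$, it follows that
$$\|\hat b-b_{\hat d}\|_{(s)}\le|\hat B-B|+2\|b_{\hat d}\|_{(s)}\min\{1,\mathcal E/\|\hat z\|_{(s)}\}\le|\hat B-B|+C\mathcal E.\tag{9}$$

**Size of the bias.** Cumulants add over independent summands. So $C^d_{jl}=\kappa_{j+l,d}\,a^j\rho_d^{\,l}$ for $j\ge1$ and $j+l\ge3$. Let $\chi=\max_d\|x_d\|_2$. Inspecting the four entries gives
$$Ny_d=B_dx_d,\qquad \|y_d\|_2^2\le C\chi .$$
Lemma E.1(i) and boundedness give $\chi\ge c\lambda^4a^2(a^2+\rho_{d^*}^2)$. Since $N=\nu a^2$, this implies
$$N^2+B_{d^*}^2+(\mu a)^4\le C\chi.\tag{10}$$

Dropping the subscript $\hat d$, we have
$$\hat B-B=\frac{\hat x^\top(\hat N\hat y-B\hat x)-B\delta^2}{\|\hat x\|_2^2+\delta^2}.$$
Here $\|\hat N\hat y-B\hat x\|_2\le Q\delta(|N|+\|y\|_2+|B|+Q\delta)$. The choice of $\hat d$ gives $\chi+\delta\le2Q(\|\hat x\|_2+\delta)$. Therefore
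$$|\hat B-B|\le CQ^3\Big(\frac{\delta}{\sqrt{\chi+\delta}}+\frac{\delta|B|}{\chi+\delta}\Big).\tag{11}$$

There are two cases.

- Suppose $\|\hat z\|_{(s)}>2\mathcal E$. Then $|ta|\ge\frac12\|\hat z\|_{(s)}$ and $|t|\|m\|_{(s)}\le\frac32\|\hat z\|_{(s)}$, so $\|m\|_{(s)}\le3|a|$. By implicit sparsity, $|B_1-B_0|=|\nu a\,m^\top\beta|\le C|N|$. Thus (10) gives $|B|\le C\sqrt\chi$. Also $\iota\le\mu\|m\|_{(s)}\le3\mu|a|$, so $\iota^4\le C\chi$.
- Suppose $\|\hat z\|_{(s)}\le2\mathcal E$. Then $|B|\le C\mathcal E$ by (8), and $\iota\le3\mathcal E$. The bracket in (11) is at most $\sqrt\delta+C\mathcal E$. If $\iota^4\le\delta$, then $\sqrt\delta\le2\delta/\sqrt{\iota^4+\delta}$. Otherwise $\sqrt\delta\le\iota^2\le C\mathcal E$.

In both cases,
$$|\hat B-B|\le CQ^3\big(\delta/\sqrt{\iota^4+\delta}+\mathcal E\big).$$

**Lasso step.** By Lemma A.1, the errors of $\hat\Sigma_d$ and $\hat\Delta_{XY}$ in $(s)$-norm have second moments at most $Cr_s^2$. By the same lemma and (1), both $\hat\Sigma_d$ satisfy the hypothesis of Lemma A.2 with probability at least $1-C/n$. Off this event the error is at most $4K$. Combining Lemma A.2 with (7) and (9) gives
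$$\mathbb E\|\hat\beta-\beta\|_2^2\le Cr_s^2+\frac{C\delta^2}{\iota^4+\delta}=Cr_s^2+\frac{C}{\sqrt n+n\iota^4}.$$

### E.2 Lower Bound

The term $r_s^2$ was obtained in Appendix B. For the other term, we build a link under which the index has different variances in the two arms but zero skewness in both.

**The link.** Let $q=1/100$ and $t_\pm=q\pm\sqrt{1-10q^2}$. Let $g$ be the step function with jumps $q/(2\varphi(t_\pm))$ at $t_\pm$, normalized so that $\mathbb Eg(H)=1/3$ for $H\sim N(0,1)$. It is nondecreasing, with values in $[1/4,1/2]$.

The function $G(x)=\mathbb Eg(x+H)$ has $G'(0)=q$, $G''(0)=q^2$ and $G'''(0)=-9q^3$. Put $\ell_1=\log G$ and $\ell_0=\log(1-G)$. Each derivative of $\ell_d$ is bounded, and direct calculation gives
$$\ell_1'''(0)=\ell_0'''(0)=0,\qquad \ell_1''(0)-\ell_0''(0)=-\tfrac94q^2 .$$

**The two hypotheses.** Let $V,H$ be independent standard normal, and let $\mathbb P(D=1\mid V,H)=g(aV+H)$ with $0<a\le1$. Then $\mathbb E[DV]=a\,\mathbb EG'(aV)\ge c_0a$ for an absolute constant $c_0$. For a small constant $c_1$, choose
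$$a=\max\{\iota/c_0,\ n^{-1/8}\},\qquad \rho=\frac{c_1}{\sqrt n\,a^3}\le c_1a .$$
With independent standard normal errors $\zeta^d$, the hypotheses are
$$Y^d=\pm\rho W_d+\zeta^d,\qquad W_d=H-\ell_d'(0)-\ell_d''(0)\,aV .$$
After the embedding of Appendix D, both lie in $\mathcal P_{\rm ind}(s,\iota)$. Their CATE slopes on $V$ differ by $\frac92q^2\rho a$.

**Closeness.** Given $V=v$ and $D=d$, the cumulant generating function of $H$ is $t^2/2+\ell_d(av+t)-\ell_d(av)$, and its density is at most $4\varphi$. Since $\ell_d'''(0)=0$, the conditional moments $\mu_j$ of $W_d$ satisfy
$$|\mu_1|\le C|av|^3,\qquad |\mu_3|\le Ca(1+|v|)^9,\qquad |\mu_j|\le C^j(\sqrt j+|v|)^j .$$

Let $p_\pm$ be the conditional densities of $Y$ under the two hypotheses. Jensen's inequality and the Hermite expansion of a shifted Gaussian density give
$$p_++p_-\ge2\varphi\,e^{-\rho^2\mu_2/2},\qquad \int\frac{(p_+-p_-)^2}{\varphi}=4\sum_{j\text{ odd}}\frac{\rho^{2j}\mu_j^2}{j!}.$$
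For small $c_1$, the terms with $j\ge5$ sum to at most $C\rho^{10}e^{v^2/8}$, and $e^{\rho^2\mu_2/2}\le Ce^{v^2/8}$. The conditional squared Hellinger distance is therefore at most
$$C(\rho^2a^6+\rho^6a^2+\rho^{10})\,e^{v^2/4}.$$

The law of $(V,D)$ is the same under both hypotheses. Averaging over it gives a squared Hellinger distance of at most $C\rho^2a^6=Cc_1^2/n$. For small $c_1$, the two laws of $n$ copies of $(V,D,Y)$ are thus within total variation distance $1/4$.

Lemma D.1 adds at most $1/4$ when $p\ge Cn^2$. Le Cam's argument now bounds the risk below by
$$c\rho^2a^2\ \ge\ \frac{c}{na^4}\ \ge\ \frac{c}{\sqrt n+n\iota^4}.$$
∎
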